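# Two Evaluations per Batch: The Exact Regret Exponent of Adaptive Data Sampling under an Evaluation Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Saadi et al. (2026) model adaptive data sampling as a bandit with a free but biased proxy and rare audits of the target model. An audit reveals the gain of one update, so $B$ audits leave a worst-case regret of order at least $T/\sqrt B$. However, the gain is a decrease in validation loss, and two evaluations of the target reveal the total gain of all updates between them. We determine how far this observation can improve their stationary results. With $K$ interventions and $B\ge K$ evaluations, the minimax regret is
$$T^{1/(2-2^{-m})},\qquad m=\Big\lfloor\frac{B-K}{2}\Big\rfloor+1,$$
up to a factor $O(\sqrt{\log T})$ for fixed $K$ and $B$. It is linear when $B<K$. Thus the first round of adaptivity costs $K$ evaluations, and each later round costs exactly two, whatever the number of interventions. The lower bound covers all randomized policies with adaptive evaluation times. The upper bound trains on random mixtures and tests which interventions are tied. A fixed finite menu of mixtures cannot do the same: it pays $K$ evaluations for every round. For fixed $K$, regret $\tilde O(\sqrt T)$ takes $(2+o(1))\log_2\log T$ evaluations in general, $(K+o(1))\log_2\log T$ with a fixed menu, and $T^{1-o(1)}$ with single-update audits.

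## 1 Introduction

A controller that allocates training data needs to know which data help the model being trained. Evaluating a large model is expensive, and a small proxy model may rank the data incorrectly. Saadi et al. (2026) formalize this situation as a bandit over $K$ data interventions. The proxy gain is always visible, and the target gain is visible on at most $B$ audited updates. They prove that resolving a gap $\Delta$ takes $\Omega(1/\Delta^2)$ audits. In the worst case over gaps, a constant budget therefore gives linear regret.

That bound concerns one way of using the evaluations. In their experiments, the target gain is the decrease of a loss on a fixed validation set, and such gains telescope. Evaluating the target at two distant rounds costs as much as evaluating it at two consecutive rounds, but it measures the sum of many gains. We call such an evaluation a *checkpoint*. A single-update audit can be simulated with two checkpoints. A lower bound for checkpoints therefore limits every way of scheduling evaluations of this loss.

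Known results leave a wide range for the best regret. Write
$$\alpha_m=\frac1{2-2^{-m}},\qquad\text{so that}\qquad \alpha_0=1,\quad\alpha_1=\tfrac23,\quad\alpha_2=\tfrac47,\quad\alpha_3=\tfrac8{15}.$$
This is the optimal regret exponent for a learner that sees all past rewards $m$ times (Perchet et al., 2016; Gao et al., 2019). Hence $B$ checkpoints cannot give an exponent below $\alpha_B$. Conversely, batched elimination with one checkpoint per arm and batch achieves $\alpha_{\lfloor B/K\rfloor}$. Since a checkpoint returns one number and there are $K$ unknown means, one might expect the second exponent to be optimal. Neither is optimal in general.

**Contributions.**

- We prove that the optimal exponent is $\alpha_m$ with $m=\max\{0,\lfloor(B-K)/2\rfloor+1\}$, for every $K$ and $B$ (Theorem 1).
- We attain it with Nested Tie Testing (Section 4). This policy spends two checkpoints per precision level, plus one for each arm removed at that level.
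- We prove the matching lower bound (Section 5.2). The measured directions are random and adaptive, so the proof moves the instance in a direction that depends on the whole transcript.
- We show that policies using a fixed finite menu of mixtures have exponent exactly $\alpha_{\lfloor B/K\rfloor}$ (Proposition 1).

| Budget $B$ | 7 | 8 | 10 | 12 | 14 | 16 |
|---|---|---|---|---|---|---|
| Single-update audits | 1 | 1 | 1 | 1 | 1 | 1 |
| Checkpoints, fixed menu | 1 | 2/3 | 2/3 | 2/3 | 2/3 | 4/7 |
| Checkpoints, any policy | 1 | 2/3 | 4/7 | 8/15 | 16/31 | 32/63 |

*Table 1: Exponent of $T$ in the minimax regret for $K=8$, the number of interventions in the training experiments of Saadi et al.*

## 2 Related Work

**Proxy rewards and audits.** We take the reward model from Saadi et al. (2026). Their Proposition 3 gives two-arm instances of gap $\Delta$ on which $B$ audits force regret at least $\frac{\Delta T}{2}[1-\Delta\sqrt B/(2\sigma_\beta)]_+$. Taking $\Delta=\min\{1,\sigma_\beta/\sqrt B\}$ gives the $\Omega(T/\sqrt B)$ bound quoted above. Lee and Kosorok (2026) let the learner see a surrogate before it decides to buy the true outcome. In both works, one purchase reveals one round.

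**Batches and switches.** Our block lengths are the standard grid of batched bandits (Cesa-Bianchi et al., 2013; Perchet et al., 2016; Gao et al., 2019). The closest result is due to Simchi-Levi and Xu (2019). With $S$ switches and all rewards observed, they obtain the exponent $\alpha_{\lfloor(S-1)/(K-1)\rfloor}$, so each round of adaptivity costs $K-1$ switches. Our lower bounds borrow from Gao et al. and from Simchi-Levi and Xu the idea of locating the first block that is too long. Proposition 1 is an analogue of the switching result. Theorem 1 behaves differently, since the price of each further round does not depend on $K$.

**Aggregated feedback and sequential sensing.** Pike-Burke et al. (2018) study sums of rewards created by random delays. Qiao and Wu (2026) study batches imposed by the environment, and Lau et al. (2026) allow one bit per batch of fixed length. Here the learner chooses both the length and the composition of each sum. The idea of validating a low-dimensional fit with one fresh random measurement comes from sequential compressed sensing (Malioutov et al., 2010). We need it to work at several nested noise levels, with measurements that incur regret, and without losing a single measurement when a validation turns out to be wrong.

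## 3 Problem Formulation

**Interventions and rewards.** There are $K\ge2$ interventions, or arms, and $T\ge2$ rounds. At round $t$ the controller picks $A_t\in[K]$ and observes the proxy gain $Y_t$. The target gain is $Z_t=\mathcal L_{t-1}-\mathcal L_t$, where $\mathcal L_t$ is the validation loss of the target after round $t$.

**Assumption 1 (Stationary feedback).** There are unknown vectors $p,r\in[0,1]^K$ with the following property. Given $A_t=k$ and everything generated earlier, observed or not, the variables $Y_t-p_k$, $Z_t-r_k$, and their difference are centered and sub-Gaussian with known parameters $\sigma_p,\sigma_r,\sigma_\beta>0$.

This is the stationary model of Saadi et al., with bounded means and with ties allowed. The mismatch $r-p$ is unrestricted.

**Checkpoints and budget.** The initial loss $\mathcal L_0$ is given. After any round $t$, the controller may take a checkpoint and observe $\mathcal L_t$. It may take at most $B$ checkpoints on every run. All its decisions may be randomized and may depend on everything it has observed. The rounds between consecutive checkpoints form a *block*, and a checkpoint reveals the sum of $Z_t$ over its block.

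**Objective.** Let $\Delta_k(r)=\max_{k'}r_{k'}-r_k$ and $R_T=\sum_t\Delta_{A_t}(r)$. We study
$$R^*(K,B,T)=\inf_{\text{policies}}\ \sup_{\text{instances}}\ \mathbb E[R_T].$$
Throughout,
$$m=\max\Big\{0,\Big\lfloor\frac{B-K}2\Big\rfloor+1\Big\}.$$
For a vector $x$ and a set of arms $S$, we write $\|x\|_S=\max_{k\in S}|x_k|$ and $\operatorname{osc}_S(x)=\max_{k\in S}x_k-\min_{k\in S}x_k$.

## 4 Nested Tie Testing

Let $B\ge K$, so that $m\ge1$. Suppose that, at the current precision, $s$ active arms are visibly inferior and the others are tied. The means then have $s+1$ free parameters. We fit them with $s+1$ checkpoints, test the fit with one more, and continue with the tied arms at a finer precision. As long as two arms remain, the values of $s$ sum to at most $K-2$. This suggests that $K+2m-2$ checkpoints suffice for $m$ levels.

A single test can accept a false tie with non-negligible probability. The policy therefore keeps its earlier fits on a stack and tests them against each new measurement. When a fit is refuted, the measurements made under it are reused at the coarser level.

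### 4.1 Queries

For $1\le j\le m+1$, set
$$N_j=T^{\alpha_m(2-2^{1-j})},\qquad\varepsilon_j=\frac{\lambda}{\sqrt{N_j}},\qquad\lambda=K+\sigma_r\sqrt{2K\log(2BT)}.$$
Then
$$N_1=T^{\alpha_m},\qquad N_{m+1}=T,\qquad N_{j+1}\varepsilon_j=\lambda T^{\alpha_m}.\tag{1}$$

A *query* $u\in[0,1]^K$ at level $j$ plays each arm $k$ exactly $\lfloor N_ju_k\rfloor$ times and then takes a checkpoint. Its answer $y$ is the block gain divided by $N_j$. The answer is *accurate* if $|y-\langle u,r\rangle|\le\varepsilon_j$.

The following constants depend only on $K$. Set $\gamma=1/(K4^{K+1})$, $\kappa_{K+1}=1$, and
$$\kappa_s=\big(1+K(4K\kappa_{s+1})^K/\gamma\big)^K\qquad(s=K,\dots,1).$$
Then set
$$\kappa=\kappa_1,\qquad D=(4K\kappa)^K,\qquad\Lambda=6KD/\gamma,\qquad\theta_s=\Lambda^{(K+3)s}.$$

### 4.2 Frames and Fits

A *frame* has a level $j$, a ground set $I\subseteq[K]$ with $|I|\ge2$, and the list $(u_1,y_1),\dots,(u_i,y_i)$ of all queries made since it was opened. The number $i$ is its *age*. All these queries will be supported in $I$ and have level at least $j$.

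For nonempty $S\subseteq I$, define
$$V_S=\{x\in\mathbb R^I:x\text{ is constant on }S\},\qquad d_S=\dim V_S=|I|-|S|+1.$$
At age $d_S$, the frame computes the *fit* $h_S\in V_S$. This is the minimum-norm least-squares solution of $\langle u_q,x\rangle=y_q$ for $q\le d_S$, and it is never recomputed. We say that $S$ is:

- *due* at age $i_S=\min\{d_S+1,|I|\}$;
- *consistent* at age $i$ if $\max_{q\le i}|\langle u_q,h_S\rangle-y_q|\le\Lambda^{\min\{i,K+1\}}\theta_{|S|}\varepsilon_j$;
- *separated* if $h_S(k)-h_S(k')\ge\Lambda^{K+2}\theta_{|S|}\varepsilon_j$ for all $k\in S$ and $k'\in I\setminus S$.

A frame holds at most one *selected* set, which is the ground set of the next frame.

### 4.3 Drawing a Mixture

Each frame of age $i<|I|$ supplies the following *test vectors*:

- for each $S$ with $d_S>i$, one vector $v\in V_S$ with $\|v\|_I=1$ that is orthogonal to $u_1,\dots,u_i$;
- for each unordered pair $S\ne S'$ with $d_S,d_{S'}\le i$, the difference $h_S-h_{S'}$.

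The first kind keeps the fits well conditioned. The second makes the next query distinguish competing fits.

Let $J$ be the ground set of the deepest frame. The next query $u$ is zero outside $J$. On $J$ it is uniform on $[0,1]^J$, conditioned on
$$|\langle u,w\rangle|\ge\gamma\|w\|_J\quad\text{for every test vector }w.\tag{2}$$

**Algorithm 1: Nested Tie Testing**

Open a frame of level 1 with ground set $[K]$. For steps $n=1,\dots,K+2m-2$:

1. Draw $u$ as above and query it at the level of the deepest frame. Append $(u,y)$ to the list of every frame.
2. If some selected set is no longer consistent, take the one of smallest level. Cancel that selection and delete all deeper frames.
3. Let $j$ be the level of the deepest frame. If a set $S$ in this frame is due at the current age, consistent, and separated, select one such set. Then:
   - if $|S|=1$ or $j=m$, *commit*: play an arm of $S$ in all remaining rounds;
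   - otherwise, open a frame of level $j+1$ with ground set $S$ and an empty list.

If the loop ends without a commitment, play arm 1 in all remaining rounds. In every case, stop at round $T$.

## 5 Analysis

We state the main result and then the lemmas behind its two halves. Appendix A contains the proofs.

**Theorem 1 (Minimax regret).** There are constants $c,C>0$, depending only on $K$, $\sigma_r$ and $\sigma_\beta$, such that for all $T\ge2$ and $1\le B\le T$,
$$c\,B^{-3/2}\,T^{\alpha_m}\ \le\ R^*(K,B,T)\ \le\ C\,B\,T^{\alpha_m}\sqrt{\log T}.$$

The exponent improves at $B=K,K+2,K+4,\dots$ and at no other budget. The upper bound does not use the proxy. With an unrestricted mismatch, the proxy therefore cannot improve the worst-case exponent.

### 5.1 Upper Bound

The first two lemmas hold whether or not the answers are accurate.

**Lemma 1 (Schedule and randomness).**

(a) A frame of level $j$ with ground set $I$ can be opened only at the end of step $2(j-1)+K-|I|$. A set $S$ with $|S|\ge2$ can be selected at level $j$ only at step $2j+K-|S|$.

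(b) Condition (2) has probability at least $1/2$ under the uniform law. For every $z>0$ and every $w$ with $\|w\|_J>0$ that is fixed given the past,
$$\mathbb P\big(|\langle u,w\rangle|\le z\mid\text{past}\big)\le4z/\|w\|_J.$$

In a frame of age at least $d_S$, call $S$ *$\kappa'$-stable* if $\|x\|_I\le\kappa'\max_{q\le d_S}|\langle u_q,x\rangle|$ for all $x\in V_S$.

**Lemma 2 (No query is wasted).** In every frame, every nonempty $S\subseteq I$ is $\kappa$-stable from age $d_S$ on. In particular, $h_S$ solves its $d_S$ equations exactly.

Some of these queries may have been restricted to a wrongly selected subset of $I$. The lemma says that each of them still removes one degree of freedom from every competing fit.

For the analysis, extend the rewards beyond round $T$ without noise, and let the loop run to its end. Let $\mathcal E$ be the event that all answers are accurate.

**Lemma 3 (Progress).** On $\mathcal E$, for each $j\le m$, one of the following holds by the end of step $K+2j-2$: the policy has committed, or frames $1,\dots,j$ hold selections that are never cancelled. In particular, the policy commits on $\mathcal E$.

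**Lemma 4 (Cost of a selection).** Let $G_j$ be the largest gap of an arm in any set ever selected at level $j$, with $G_j=0$ if there is no such set. Then $\mathbb E[G_j\mathbf 1_{\mathcal E}]\le C_1\varepsilon_j$, where $C_1$ depends only on $K$. On $\mathcal E$, a selected singleton is an optimal arm.

A selected set may contain an arm whose gap $g$ is much larger than $\varepsilon_j$. This has probability $O(\varepsilon_j/g)$, which is just enough to control the expected regret.

### 5.2 Lower Bound

Let $\sigma=\min\{1,\sigma_r,\sigma_\beta\}$. The hard instances have $Y_t=0$ and $Z_t=r_{A_t}+\sigma\eta_t$, with independent standard Gaussian $\eta_t$. Fix a policy whose expected regret is at most $R$ on all these instances.

Let $\omega$ be the random seed of the policy. Nothing is learned between checkpoints, so each block is determined by $\omega$ and the earlier block sums. By inserting empty blocks before the last block, we may assume that there are exactly $\bar B$ checkpoints, for any chosen $\bar B\ge B$. Denote their times by
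$$0=t_0\le t_1\le\dots\le t_{\bar B}\le t_{\bar B+1}=T.$$

Let $\mathbf n_i\in\mathbb N^K$ count the plays in block $i$, and put $\nu_i=\mathbf n_i/(\sigma\sqrt{t_i-t_{i-1}})$. The normalized block sum is $x_i=\langle\nu_i,r\rangle+\zeta_i$, where the $\zeta_i$ are independent standard Gaussians. For an empty block, set $\nu_i=0$ and let $x_i$ be a dummy standard Gaussian.

With respect to the law of $\omega$ times Lebesgue measure, the transcript $\xi=(\omega,x_1,\dots,x_q)$ has density
$$f_r^q(\xi)=\prod_{i\le q}\varphi\big(x_i-\langle\nu_i,r\rangle\big),$$
where $\varphi$ is the standard Gaussian density. The transcript determines the first $q+1$ blocks. We denote their regret under $r$ by $\operatorname{Reg}_{q+1}(r,\xi)$.

For arms $a<b$, let
$$\Sigma_{ab}=\{r\in[1/4,3/4]^K:r_a=r_b=\max_kr_k\}.$$
Let $\mu$ be the sum of the $(K-1)$-dimensional surface measures on these sets. Its total mass is at most $K^2$.

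**Lemma 5 (The first $K$ blocks are short near a tie).** Let $\bar B\ge K-1$. There are $c_0,C_0>0$, depending only on $K$, such that for every $L\ge\max\{1,C_0R\}$,
$$\int\mathbb P_r(t_K\le L)\,d\mu(r)\ge c_0.$$

The first $K-1$ checkpoints leave one direction unmeasured. Moving a typical instance along that direction produces a tie at the top and does not change the likelihood.

**Lemma 6 (Hidden perturbation).** Let $z\ge4$, $L\ge1$, $g=\sigma/(z\sqrt L)$, and $0\le i_0\le q\le\bar B$. Let $r\in[1/4,3/4]^K$. Let $\xi$ be a transcript of length $q$ with
$$t_{i_0}\le L\qquad\text{and}\qquad\sum_{i\le q}(x_i-\langle\nu_i,r\rangle)^2\le z^2.$$
Suppose that $\delta\in\mathbb R^K$ satisfies:

- $\|\delta\|_\infty\le g$;
- $\langle\mathbf n_i,\delta\rangle=0$ for $i_0<i\le q$;
- $\delta_a-\delta_b\ge g$ for two arms $a,b$ that are optimal under $r$.

Then $r\pm\delta\in[0,1]^K$ and
$$g\,t_{q+1}\,f_r^q(\xi)\le8\sum_\pm\operatorname{Reg}_{q+1}(r\pm\delta,\xi)\,f^q_{r\pm\delta}(\xi).$$

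We apply this lemma with $q=i_0+1$. One block, however long, confounds the difference between two nearly tied arms with their common value. Each new precision level therefore takes two checkpoints.

### 5.3 Fixed Menus of Mixtures

Let $\mathcal M$ be a finite set of probability vectors that contains the $K$ unit vectors and does not depend on $T$. An *$\mathcal M$-policy* is one in which every block ending at a checkpoint has a count vector proportional to an element of $\mathcal M$. Its choices from the menu may be random and adaptive. Single-arm blocks and complete round-robin cycles over subsets of arms are examples.

**Proposition 1 (Fixed menus).** The minimax regret over $\mathcal M$-policies satisfies the bounds of Theorem 1 with $m$ replaced by $\lfloor B/K\rfloor$, and with $c$ depending also on $|\mathcal M|$.

The smallest separation occurs at $K=3$ and $B=5$. Every fixed menu has exponent $2/3$ there, while Algorithm 1 has exponent $4/7$.

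**Corollary 1 (Budget for near-optimal regret).** Fix $K$, the noise scales, and $\chi\ge1$. As $T\to\infty$, the least budget for which the minimax regret is at most $\sqrt T(\log T)^\chi$ is
$$2\log_2\frac{\log T}{\log\log T}+O(1).$$
For $\mathcal M$-policies, the leading factor $2$ becomes $K$.

## 6 Limitations and Conclusion

**Limitations.** The results identify the exponent of $T$ for fixed $K$. The constants of Algorithm 1 grow more than doubly exponentially in $K$, and the algorithm enumerates subsets of arms. It shows that the lower bound is attained, but it is not a practical method, and we report no experiments. The optimal dependence on $K$ and the logarithmic factor remain open. The analysis needs stationary means and gains that are increments of one fixed loss. It does not address the piecewise-stationary results of Saadi et al.

**Conclusion.** The audit lower bound of Saadi et al. comes from measuring one update at a time. If the same evaluations may be placed freely, $K$ of them are necessary and sufficient for sublinear regret. Each further pair then buys exactly one more round of adaptivity, and no policy obtains a better exponent.

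## Appendix A. Proofs

### A.1 Proof of Lemma 1

(a) The first frame is opened at step 0, which agrees with the formula. If $|S|\ge2$, then $i_S=d_S+1=|I|-|S|+2$. A frame opened at step $2(j-1)+K-|I|$ can therefore select $S$ only at step $2j+K-|S|$. This is also the claimed opening step of the next frame, so both statements follow by induction.

(b) A frame supplies at most $2^K+\binom{2^K}2\le4^K$ test vectors. By (a), a frame of level $j$ that has age less than $|I|$ after step $n$ satisfies $n-K<2(j-1)\le n$. There are at most $K$ such levels, hence at most $K4^K$ test vectors.

Let $u$ be uniform on $[0,1]^J$. Condition on all coordinates except one at which $|w_k|=\|w\|_J$. This gives $\mathbb P(|\langle u,w\rangle|\le z)\le2z/\|w\|_J$. A test vector with $\|w\|_J=0$ satisfies (2) automatically. Thus (2) fails with probability at most $2\gamma K4^K=1/2$, and conditioning on (2) multiplies probabilities by at most two. ∎

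### A.2 Propagation through the Stack

**Lemma 7.** Let $S_1\supseteq\dots\supseteq S_j$ be the selections held at the end of a step, with $j\ge0$, and put $S_0=[K]$. Fix a frame of level $l\le j+1$. Suppose that $S_l,\dots,S_j$ are $\kappa'$-stable in their frames, with $\kappa'\ge1$. For $v\in\mathbb R^{S_{l-1}}$, let $\rho$ be the maximum of $|\langle u,v\rangle|$ over the list of frame $l$, or $0$ if the list is empty. Then
$$\|v\|_{S_{l-1}}\le(4K\kappa')^K\big(\|v\|_{S_j}+\rho\big).\tag{3}$$
If $l\le j$, then also
$$\|v\|_{S_{l-1}}\le(4K\kappa')^K\big(\operatorname{osc}_{S_j}(v)+\rho\big).\tag{4}$$

*Proof.* Let $l\le l'\le j$ and $o=\operatorname{osc}_{S_{l'}}(v)$. Restrict $v$ to $S_{l'-1}$, and replace all its coordinates in $S_{l'}$ by one of them. The result is a vector $x\in V_{S_{l'}}$ with $\|x-v\|_{S_{l'-1}}\le o$.

Every query $u$ of frame $l'$ is supported in $S_{l'-1}$ and belongs to the list of frame $l$. Hence $|\langle u,x\rangle|\le\rho+Ko$. Stability gives $\|v\|_{S_{l'-1}}\le o+\kappa'(\rho+Ko)$, and so
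$$\|v\|_{S_{l'-1}}+\rho\le2K\kappa'(o+\rho)\le4K\kappa'\big(\|v\|_{S_{l'}}+\rho\big).\tag{5}$$
To obtain (3), apply (5) only at the levels where $S_{l'}\ne S_{l'-1}$. There are at most $K-1$ of them. To obtain (4), do the same for $l'<j$, and use the first inequality of (5) at $l'=j$. ∎

### A.3 Proof of Lemma 2

We show by downward induction on $s$ that, in every frame, each set of size at least $s$ is $\kappa_s$-stable from age $d_S$ on. The claim is empty for $s=K+1$. Since $\kappa_s\ge\kappa_{s+1}$, it suffices to treat a set $S$ of size $s$ in a frame of some level $l$.

Let $q\le d_S$. By Lemma 1(a), the $q$-th query of this frame is made at step
$$2(l-1)+K-|I|+q\le2l+K-s-1.$$
Consider a selection $S'$ held just before that step at a level $l'\ge l$. It was made at step $2l'+K-|S'|\le2l+K-s-2$. Thus $|S'|\ge s+2$, and $S'$ is $\kappa_{s+1}$-stable by induction.

For this query, the frame supplies a test vector $v_q\in V_S$ with $\|v_q\|_I=1$ that is orthogonal to $u_1,\dots,u_{q-1}$. Inequality (3) with $\rho=0$ gives $\|v_q\|_J\ge(4K\kappa_{s+1})^{-K}$. By (2),
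$$|\langle u_q,v_q\rangle|\ge c_s:=\gamma(4K\kappa_{s+1})^{-K}.$$

The matrix $(\langle u_i,v_q\rangle)_{i,q\le d_S}$ is lower triangular. In absolute value, its diagonal entries are at least $c_s$ and all its entries are at most $K$. In particular, the $v_q$ form a basis of $V_S$.

Write $x=\sum_qb_qv_q$ and $M=\max_{i\le d_S}|\langle u_i,x\rangle|$. Then $c_s|b_i|\le M+K\sum_{q<i}|b_q|$. Induction on $i$ gives
$$\frac MK+\sum_{q\le i}|b_q|\le\Big(1+\frac K{c_s}\Big)^i\frac MK.$$
Therefore $\|x\|_I\le\sum_q|b_q|\le\kappa_sM$, which completes the induction.

Stability makes the square system defining $h_S$ injective, so that system has an exact solution. ∎

From now on, (3) and (4) are available with the constant $D$.

### A.4 Proof of Lemma 3

Work on $\mathcal E$. Fix a frame of level $j$ with ground set $I$, and write $\varepsilon=\varepsilon_j$. Every answer in its list has error at most $\varepsilon$. We first show that, unless the frame is deleted or the policy commits, it holds by age $|I|$ a selection that stays consistent forever.

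*A set that qualifies.* Order the means in $I$ as $r_{(1)}\ge r_{(2)}\ge\cdots$. Let $s$ be the largest index with $r_{(1)}-r_{(s)}\le\theta_s\varepsilon$, and let $S$ consist of the first $s$ arms. By maximality of $s$,
$$r_k-r_{k'}>(\theta_{s+1}-\theta_s)\varepsilon\qquad(k\in S,\ k'\in I\setminus S).$$
Let $x\in V_S$ equal $r_{(1)}$ on $S$ and $r$ on $I\setminus S$. Then $\|x-r\|_I\le\theta_s\varepsilon$, and $|\langle u_q,h_S-x\rangle|\le(1+K\theta_s)\varepsilon$ for $q\le d_S$. Lemma 2 gives
$$\|h_S-r\|_I\le\kappa(1+K\theta_s)\varepsilon+\theta_s\varepsilon\le D\theta_s\varepsilon.\tag{6}$$
Every residual of $h_S$ is thus at most $(KD+1)\theta_s\varepsilon\le\Lambda\theta_s\varepsilon$, so $S$ is always consistent. It is also separated, because $\theta_{s+1}-\theta_s-2D\theta_s\ge\Lambda^{K+2}\theta_s$.

*The selection held at age $i_S$ is close to the truth.* Put $i=i_S$. Since $S$ qualifies, the frame holds some selection $S'$ at the end of the step in which it reaches age $i$. We have $i_{S'}\le i\le K$. Let $\tau=\Lambda^i\theta_{|S'|}\varepsilon$ be the current tolerance of $S'$. We claim that
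$$\|h_{S'}-r\|_I\le5D\tau/\gamma.\tag{7}$$

Suppose first that $i=|I|$. Apply Lemma 2 to a singleton, whose space is all of $\mathbb R^I$. It gives $\|h_{S'}-r\|_I\le\kappa(\tau+\varepsilon)$, which implies (7).

Suppose now that $i<|I|$. Then $d_{S'}+1=i_{S'}\le i=d_S+1$, so $|S'|\ge s$. If $S'=S$, then (7) follows from (6). Otherwise, $w=h_{S'}-h_S$ was, up to sign, a test vector when $u_i$ was drawn. Both fits have residuals at most $\tau$ on the first $i$ queries, so $|\langle u_q,w\rangle|\le2\tau$ for $q\le i$. Condition (2) gives $\|w\|_J\le2\tau/\gamma$, where $J$ is the set from which $u_i$ was drawn. Applying (3) to the stack just before that query gives
$$\|w\|_I\le D(2\tau/\gamma+2\tau)\le4D\tau/\gamma.$$
Together with (6), this proves (7).

By (7), every past or future residual of $h_{S'}$ is at most $5KD\tau/\gamma+\varepsilon\le\Lambda\tau$. Since $i\le K$, the tolerance at every later age is at least $\Lambda\tau$. Hence $S'$ stays consistent.

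*Induction on the level.* Frame 1 is never deleted, and it reaches age $K$ at step $K$. This proves the lemma for $j=1$. Suppose that frames $1,\dots,j-1$ hold permanent selections after step $K+2j-4$ and that the policy has not committed. The frame of level $j$ present at that time is never deleted. By Lemma 1(a), it reaches age $|I|$ at step $K+2j-2$, unless the policy commits earlier. By then it holds a permanent selection. Finally, any selection at level $m$ causes a commitment. ∎

### A.5 Proof of Lemma 4

*Step 1 (a bad selection has unequal means).* We show that on $\mathcal E$, whenever $S$ is selected at level $j$,
$$\max_{k\in S}\Delta_k(r)\le2D\operatorname{osc}_S(r).\tag{8}$$
Let $S_1\supseteq\dots\supseteq S_j=S$ be the selections at the end of that step. All of them are consistent and separated. Let $k^\star$ be an optimal arm. If $k^\star\in S$, then (8) is immediate.

Otherwise $k^\star\in S_{l-1}\setminus S_l$ for some $l\le j$. Let $h$ be the fit of $S_l$, let $v=h-r$ on $S_{l-1}$, and let $\tau=\Lambda^{K+1}\theta_{|S_l|}\varepsilon_l$. Consistency and accuracy give $|\langle u,v\rangle|\le2\tau$ on the list of frame $l$. Since $h$ is constant on $S$, we have $\operatorname{osc}_S(v)=\operatorname{osc}_S(r)$. By (4),
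$$\|v\|_{S_{l-1}}\le D\big(\operatorname{osc}_S(r)+2\tau\big).$$
For $k\in S$, separation gives $h(k^\star)-h(k)\le-\Lambda\tau$. Hence
$$\Delta_k(r)\le-\Lambda\tau+2D\operatorname{osc}_S(r)+4D\tau\le2D\operatorname{osc}_S(r).$$
This proves (8). In particular, a selected singleton is optimal.

*Step 2 (unequal means rarely pass the test).* Fix $j$ and a set $S$ with $|S|\ge2$. Put $H=\Lambda^{K+1}\theta_K$. We show that
$$\operatorname{osc}_S(r)\,\mathbb P(\mathcal E\text{ and }S\text{ is selected at level }j)\le32DH\varepsilon_j.\tag{9}$$
We may assume $\operatorname{osc}_S(r)\ge4D\varepsilon_j$, since (9) is trivial otherwise.

The selection can occur only at step $n=2j+K-|S|$. Condition on the past before that step. The event in (9) is impossible unless all earlier answers are accurate and there is a frame of level $j$ with ground set $I\supseteq S$ and age $d_S$. Assume that this is the case.

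The vector $w=h_S-r$ on $I$ is then fixed. It satisfies $\|w\|_I\ge\operatorname{osc}_S(r)/2$, because $h_S$ is constant on $S$. It also satisfies $|\langle u_q,w\rangle|\le\varepsilon_j$ for $q\le d_S$, because the fit is exact. By (3),
$$\|w\|_J\ge\frac{\operatorname{osc}_S(r)}{2D}-\varepsilon_j\ge\frac{\operatorname{osc}_S(r)}{4D}.$$
If the next answer is accurate and $S$ is selected, then $|\langle u,w\rangle|\le2H\varepsilon_j$. By Lemma 1(b), this inequality has conditional probability at most $32DH\varepsilon_j/\operatorname{osc}_S(r)$. This proves (9).

Summing over the sets $S$ and using (8) gives $\mathbb E[G_j\mathbf 1_{\mathcal E}]\le2^{K+6}D^2H\varepsilon_j$. ∎

### A.6 Proof of the Upper Bound in Theorem 1

If $m=0$, use $R_T\le T$. Otherwise run Algorithm 1, which takes at most $K+2m-2\le B$ checkpoints.

A query at level $j$ lasts at most $KN_j$ rounds, and its plays are fixed when it starts. Rounding changes the mean of its answer by at most $K/N_j\le K/\sqrt{N_j}$. By the sub-Gaussian martingale bound, the noise in the answer exceeds $\sigma_r\sqrt{2K\log(2BT)/N_j}$ with conditional probability at most $1/(BT)$. Thus $\mathbb P(\mathcal E^c)\le1/T$, and $\mathcal E^c$ contributes at most 1 to the expected regret.

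On $\mathcal E$, Lemmas 1 and 3 confine the queries of level $j$ to steps $2j-1,\dots,K+2j-2$. Each level therefore has at most $K$ queries. A query at level 1 costs at most $KN_1$. A query at level $j+1$ uses only arms of a set selected at level $j$, so it costs at most $KN_{j+1}G_j$. The commitment costs nothing if it is to a singleton, and at most $TG_m=N_{m+1}G_m$ otherwise. Stopping at round $T$ only lowers these costs. By Lemma 4 and (1),
$$\mathbb E[R_T]\le1+K^2N_1+K^2C_1\sum_{j=1}^mN_{j+1}\varepsilon_j=1+K^2(1+C_1m\lambda)\,T^{\alpha_m}.$$
Since $m\le B\le T$, we have $\lambda=O(\sqrt{\log T})$, and the claim follows. ∎

### A.7 Proof of Lemma 5

Let $Q=[\frac12-\frac1{64},\frac12+\frac1{64}]^K$. Fix a transcript $\xi$ of length $K-1$. It determines $t_K$.

Choose $v=v(\xi)$ orthogonal to $\mathbf n_1,\dots,\mathbf n_{K-1}$, with $\|v\|_\infty=1$ and $\min_kv_k\le0\le\max_kv_k$. The sign condition is automatic if some $\mathbf n_i$ is nonzero, since counts are nonnegative. If all of them are zero, take the unit vector $e_1$. In both cases, $f_r^{K-1}(\xi)$ does not change when $r$ moves along $v$.

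Let $a$ maximize $v_k$ and let $b$ minimize it, so that $v_a-v_b\ge1$. For $r\in Q$ and every arm $k$,
$$\Delta_k(r+v/8)+\Delta_k(r-v/8)\ge\frac{v_a-v_b}8+(r_a-r_k)+(r_b-r_k)\ge\frac1{16}.\tag{10}$$

*The first $K$ blocks are short on average over $Q$.* By (10),
$$t_K\,f_r^{K-1}(\xi)\le16\sum_\pm\operatorname{Reg}_K(r\pm v/8,\xi)\,f^{K-1}_{r\pm v/8}(\xi).$$
With $\xi$ fixed, integrate over $r\in Q$. On the right, translate the variable and enlarge the domain to $[0,1]^K$, which does not depend on $\xi$. Integrating over $\xi$ then gives $\int_Q\mathbb E_r[t_K]\,dr\le32R$. With $C_0=64/\operatorname{vol}(Q)$, Markov's inequality yields
$$\int_Q\mathbb P_r(t_K\le L)\,dr\ge\operatorname{vol}(Q)/2.\tag{11}$$

*Moving to a tie.* Fix $\xi$ again. For $r\in Q$, the segment from $r-v/8$ to $r+v/8$ lies in $[1/4,3/4]^K$. By (10), no arm is optimal at both of its ends. If the optimal arm were unique along the whole segment, it would be constant. The segment therefore meets some $\Sigma_{a'b'}$.

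Let $\pi$ be the orthogonal projection onto $v^\perp$. We have shown that $\pi(Q)\subseteq\bigcup\pi(\Sigma_{a'b'})$. Write $f_r^{K-1}(\xi)=F(\pi r)$. The restriction of $\pi$ to any hyperplane has Jacobian at most one, so
$$\int_Qf_r^{K-1}(\xi)\,dr\le\operatorname{diam}(Q)\int_{\pi(Q)}F\le\operatorname{diam}(Q)\int f_r^{K-1}(\xi)\,d\mu(r).$$
Integrate over the transcripts with $t_K\le L$ and apply (11). This gives the lemma with $c_0=\operatorname{vol}(Q)/(2\operatorname{diam}Q)$. ∎

### A.8 Proof of Lemma 6

Since $g\le1/4$, both perturbed vectors lie in $[0,1]^K$. For $i\le q$, put $s_i=\langle\nu_i,\delta\rangle$ and $\zeta_i=x_i-\langle\nu_i,r\rangle$. We have $s_i=0$ for $i>i_0$, and $s_i^2\le g^2(t_i-t_{i-1})/\sigma^2$ otherwise. Hence $\|s\|_2\le g\sqrt L/\sigma=1/z$. Since $\|\zeta\|_2\le z$,
$$\frac{f^q_{r\pm\delta}(\xi)}{f^q_r(\xi)}=\exp\big(\pm\langle\zeta,s\rangle-\|s\|_2^2/2\big)\ge\exp(-2)\ge\frac18.$$
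Arms $a$ and $b$ are optimal under $r$, so every arm $k$ satisfies
$$\Delta_k(r+\delta)+\Delta_k(r-\delta)\ge(\delta_a-\delta_k)+(\delta_k-\delta_b)\ge g.$$
Sum this inequality over the first $t_{q+1}$ rounds and combine it with the bound on the likelihood ratios. ∎

### A.9 Proof of the Lower Bound in Theorem 1

Take $\bar B=K+2m-1\ge B$, so that $t_{K+2m}=T$. Define
$$z=\max\Big\{4,\ 2K\sqrt{\bar B/c_0}\Big\},\qquad W=\max\Big\{1,\ C_0R,\ \frac{48K^2mzR}{\sigma c_0}\Big\},\qquad L_j=W^{2-2^{-j}}.$$
Then $L_0=W$ and $L_j=W\sqrt{L_{j-1}}$.

Write $\bar{\mathbb P}=\int\mathbb P_r\,d\mu(r)$, a finite measure on pairs of an instance and a transcript. Lemma 5 gives $\bar{\mathbb P}(t_K\le L_0)\ge c_0$. Let $\mathcal G=\{\sum_{i\le\bar B}\zeta_i^2\le z^2\}$. By Markov's inequality, $\bar{\mathbb P}(\mathcal G^c)\le K^2\bar B/z^2\le c_0/4$.

For $1\le j\le m$, define
$$F_j=\{t_{K+2j-2}\le L_{j-1},\ \ t_{K+2j}>L_j\}.$$
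This event is determined by the transcript of length $q=K+2j-1$. Fix $j$ and a pair $a<b$. Put $g=\sigma/(z\sqrt{L_{j-1}})$ and
$$\delta(\xi)=g\,\frac{\mathbf n_q(b)\,e_a-\mathbf n_q(a)\,e_b}{\mathbf n_q(a)+\mathbf n_q(b)},$$
with $\delta(\xi)=ge_a$ if the denominator is zero. Then $\|\delta\|_\infty\le g$, $\langle\mathbf n_q,\delta\rangle=0$, and $\delta_a-\delta_b=g$.

For $r\in\Sigma_{ab}$, Lemma 6 with $i_0=q-1$ and $L=L_{j-1}$ gives
$$\mathbf 1_{F_j}\,\mathbf 1\Big\{\sum_{i\le q}\zeta_i^2\le z^2\Big\}f_r^q(\xi)\le\frac8{gL_j}\sum_\pm\operatorname{Reg}_{q+1}(r\pm\delta,\xi)\,f^q_{r\pm\delta}(\xi).\tag{12}$$

For fixed $\xi$, the translation $r\mapsto r\pm\delta(\xi)$ preserves surface measure. It maps $\Sigma_{ab}$ into
$$\mathcal H_\pm=\{r'\in[0,1]^K:r'_a-r'_b=\pm g\}.$$
These two sets do not depend on $\xi$, and each has area at most $\sqrt2$. Integrate (12) over $\Sigma_{ab}$, translate, and enlarge the domains to $\mathcal H_\pm$. Integrating over $\xi$ then gives
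$$\int_{\Sigma_{ab}}\mathbb P_r(F_j\cap\mathcal G)\,dr\le\frac8{gL_j}\sum_\pm\int_{\mathcal H_\pm}\mathbb E_{r'}[R_T]\,dr'\le\frac{16\sqrt2\,zR}{\sigma W}.$$
Summing over the at most $K^2/2$ pairs and over $j$,
$$\sum_{j=1}^m\bar{\mathbb P}(F_j\cap\mathcal G)\le\frac{12K^2mzR}{\sigma W}\le\frac{c_0}4.$$

Consequently, on a set of measure at least $c_0/2$, we have $t_K\le L_0$ and no $F_j$ occurs. On this set, induction on $j$ gives $t_{K+2j}\le L_j$. In particular $T\le L_m$, that is, $W\ge T^{\alpha_m}>1$. Since $m\le B$ and $z=O(\sqrt B)$, the definition of $W$ gives $R\ge cB^{-3/2}T^{\alpha_m}$. ∎

### A.10 Proof of Proposition 1

Let $m'=\lfloor B/K\rfloor$.

*Upper bound.* The case $m'=0$ is trivial. Otherwise use the grid of Section 4.1 with $m'$ in place of $m$. At each level $j\le m'$, query the unit vector of every active arm. Discard the arms whose answer is more than $2\varepsilon_j$ below the largest. After level $m'$, play a surviving arm.

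This uses at most $Km'\le B$ checkpoints. If all answers are accurate, every optimal arm survives, and the survivors of level $j$ have gap at most $4\varepsilon_j$. As in Section A.6, the expected regret is at most $1+K(1+4m'\lambda)T^{\alpha_{m'}}$.

*Lower bound.* Use the setting of Section 5.2 with $\bar B=K(m'+1)-1\ge B$ and $r=(\frac12,\dots,\frac12)$. For each $(K-1)$-tuple of menu elements, fix a vector $v$ orthogonal to all of them with $\|v\|_\infty=1$. As in Section A.7, $\max_kv_k-\min_kv_k\ge1$. The set $\mathcal V$ of these vectors has at most $|\mathcal M|^{K-1}$ elements. Define
$$z=4\sqrt{\bar B},\qquad W=\max\{1,\ 32(m'+1)|\mathcal V|zR/\sigma\},\qquad L_j=W^{2-2^{-j}}\quad(j\ge-1),$$
so that $L_{-1}=1$. Define $\mathcal G$ as in Section A.9. Then $\mathbb P_r(\mathcal G^c)\le1/16$.

For $0\le j\le m'$, let $F_j=\{t_{Kj}\le L_{j-1},\ t_{K(j+1)}>L_j\}$. On every transcript, some $v\in\mathcal V$ is orthogonal to the count vectors of blocks $Kj+1,\dots,Kj+K-1$. Apply Lemma 6 with $i_0=Kj$, $q=Kj+K-1$, $L=L_{j-1}$ and $\delta=gv$. Summing its right-hand side over all $v\in\mathcal V$ and integrating over transcripts gives
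$$\mathbb P_r(F_j\cap\mathcal G)\le\frac{16|\mathcal V|R}{gL_j}=\frac{16|\mathcal V|zR}{\sigma W}\le\frac1{2(m'+1)}.$$
With positive probability, no $F_j$ occurs. Since $t_0=0\le L_{-1}$, induction then gives $T=t_{K(m'+1)}\le L_{m'}$. Hence $W\ge T^{\alpha_{m'}}>1$, and $R\ge cB^{-3/2}T^{\alpha_{m'}}$. ∎

### A.11 Proof of Corollary 1

Put $x=\log T/\log\log T$. Since $\alpha_m-\frac12=1/(2^{m+2}-2)$,
$$T^{\alpha_m}=\sqrt T\,(\log T)^{x/(2^{m+2}-2)}.$$

For $m=\lceil\log_2x\rceil+1$, the exponent of $\log T$ is at most $1/4$. With $B=K+2m-2=O(\log\log T)$, the upper bound of Theorem 1 is then below $\sqrt T\log T$ for large $T$.

If $m\le\log_2x-\log_2(4\chi+4)$, the exponent of $\log T$ is at least $\chi+1$. Also $B\le K+2m-1=O(\log\log T)$. The lower bound of Theorem 1 then exceeds $\sqrt T(\log T)^\chi$ for large $T$.

The least sufficient budget is therefore $2\log_2x+O(1)$. The same argument with Proposition 1 gives $K\log_2x+O(1)$ for $\mathcal M$-policies. ∎

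## References

- N. Cesa-Bianchi, O. Dekel, and O. Shamir. Online learning with switching costs and other adaptive adversaries. *NeurIPS*, 2013.
- Z. Gao, Y. Han, Z. Ren, and Z. Zhou. Batched multi-armed bandits problem. *NeurIPS*, 2019. arXiv:1904.01763.
- I. Lau, D. McMorrow, K. Jamieson, and J. Scarlett. Batched stochastic linear bandits with 1-bit communication constraints. arXiv:2605.30976, 2026.
- K. Lee and M. R. Kosorok. The surrogate is not the reward: Post-surrogate primary-outcome acquisition in contextual bandits. arXiv:2610.06610, 2026.
- D. Malioutov, S. Sanghavi, and A. Willsky. Sequential compressed sensing. *IEEE Journal of Selected Topics in Signal Processing*, 2010. arXiv:1003.0219.
- V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 2016. arXiv:1505.00369.
- C. Pike-Burke, S. Agrawal, C. Szepesvári, and S. Grünewälder. Bandits with delayed, aggregated anonymous feedback. *ICML*, 2018. arXiv:1709.06853.
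- M. Qiao and K. Wu. Adversarially batched online learning. arXiv:2611.17500, 2026.
- A. Saadi, E. Mhanna, R. Féraud, and G. Lecorvé. When the proxy is wrong: Mismatch-corrected bandits for adaptive data sampling. arXiv preprint, November 2026.
- D. Simchi-Levi and Y. Xu. Phase transitions in bandits with switching constraints. arXiv:1905.10825, 2019.
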